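# What Depth Is Worth in One Class Classification using Contradictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze deep one class classification using contradictions (Universum learning) when every layer is trained. The networks are bias-free ReLU networks, measured by the product $\Lambda$ of the Frobenius norms of their layers. Without contradictions, every global minimizer of the regularized hinge loss computes a convex two-layer network. Our main theorem covers $m$ contradictions, for data in a fixed cone of half-angle below $90^\circ$. Every network is dominated on that cone by a two-layer network, of unrestricted width and norm $O(m\ln^6(2m))\Lambda$, which has exactly the same scores on the contradictions. The factor does not depend on the depth, the dimension, the number of normal samples or the distances between samples. A factor $\Omega(m)$ is necessary, already at depth three in $\mathbb R^3$. For bounded data and an additive slack $\varepsilon$ on the contradictions, the norm needed is $\sqrt m\,\mathrm{poly}(\Lambda,1/\varepsilon,\ln m)$, and the exponent $1/2$ is again optimal.

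## 1 Introduction

One class classification builds an anomaly detector from normal samples alone (Schölkopf et al., 2001). Its deep variants replace a fixed feature map by a trained network (Ruff et al., 2018). Dhar and Gonzalez Torres (2021) add *contradictions*, or universum samples, which belong to neither class and are pulled onto the decision boundary (Vapnik, 2006; Weston et al., 2006). Their algorithm, DOC³, improves considerably on its inductive counterpart DOC.

Their comparison of the two hypothesis classes fixes the feature map, so it cannot say what the depth of the network contributes. For general targets, a third layer can reduce the required size of a network exponentially (Eldan and Shamir, 2016; Daniely, 2017). We ask how much of this advantage survives in one class learning. The answer is governed by the number of contradictions.

1. **Inductive setting.** Without contradictions, layers beyond the second are useless (Proposition 2.2).
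2. **Shallow majorants.** On a cone, any deep network can be replaced by a two-layer network that keeps the scores of $m$ contradictions and lowers no score. The norm grows by a factor nearly linear in $m$ (Theorem 3.3).
3. **Optimality.** For such data, the largest factor by which depth can reduce the norm of a DOC³ solution is $m$ up to logarithms. It is $\Theta(m)$ in each fixed dimension $d\ge3$ (Theorem 3.4).
4. **Generalization error.** For bounded data in a cone that a deep network fits exactly, a two-layer learner with positive tolerance reaches small hinge risk from a number of normal samples nearly linear in $m$. On some problems it needs that many, while depth three needs polylogarithmically many (Theorem 3.5).

Throughout, $C$ and $c$ denote positive absolute constants whose values may change, $|\cdot|$ is the Euclidean norm, and $[t]_+=\max(t,0)$.

## 2 Deep one class learning under inductive settings

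**Definition 2.1 (Network and norm).** A network of depth $L\ge2$ on $\mathbb R^d$ is
$$f(x)=W_L[W_{L-1}\cdots[W_1x]_+\cdots]_+\in\mathbb R .$$
Its norm is $\Lambda=\prod_l\|W_l\|_F$.

Rescaling the layers without changing $f$, the least value of $\sum_l\|W_l\|_F^2$ is $L\Lambda^{2/L}$. Thus weight decay penalizes $\Lambda$. For a two-layer network $\sum_i a_i[\langle v_i,x\rangle]_+$, rescaling the neurons reduces the norm to $\sum_i|a_i||v_i|$.

Given normal samples $\mathcal T=(x_i)_{i=1}^n$, fixed widths and $C_T>0$, DOC solves
$$\min_W\ \frac12\sum_l\|W_l\|_F^2+C_T\sum_{i=1}^n[1-f(x_i)]_+ \tag{1}$$
and accepts $x$ when $f(x)\ge1$.

**Proposition 2.2 (Collapse of depth).** Let $W$ be any global minimizer of (1).

1. The entries of $W_2,\dots,W_L$ are nonnegative. Hence $f(x)=W_L\cdots W_2[W_1x]_+$ is a convex two-layer network.
2. If the samples have nonnegative coordinates, then $W_1$ is also nonnegative, and $f$ is linear on the nonnegative orthant.

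The reason is elementary. Raising scores never increases the loss in (1), and replacing weights by their absolute values raises all scores at no cost. Contradictions block this argument, because their scores may not rise. The next section measures how much that matters. Proofs are collected in Appendix A.

## 3 Deep one class learning using contradictions

### 3.1 Problem Formulation

Let $\mathcal U=(x_j^*)_{j=1}^m$ be the contradictions. DOC³ adds $C_U\sum_j[\,|1-f(x_j^*)|-\Delta\,]_+$ to (1). We compare depths through its hard-constraint form.

**Definition 3.1 (Optimal norm).** A network is *feasible* for $(\mathcal T,\mathcal U,\Delta)$ if
$$f(x_i)\ge1\ \text{ for all } i,\qquad |f(x_j^*)-1|\le\Delta\ \text{ for all } j .$$
Let $\Lambda_L$ be the infimum of the norms of feasible depth-$L$ networks of any widths. A *depth-$L$ solution* is a feasible depth-$L$ network of norm at most $2\Lambda_L$.

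**Definition 3.2 (Cone and shallow norm).** For a unit vector $e$ and $\alpha\in(0,1]$, let
$$\mathcal C_\alpha=\{x\neq0:\langle e,x\rangle\ge\alpha|x|\}.$$
For $g:\mathcal C_\alpha\to\mathbb R$, let $\|g\|_{\rm sh}$ be the least $K$ such that, on every finite subset of $\mathcal C_\alpha$, $g$ agrees with a two-layer network of norm at most $K$.

For images one can take $e$ to be the constant direction. Then $\alpha$ is a lower bound on the ratio of mean intensity to root mean square intensity.

Some restriction of this kind is necessary. For a two-layer network, $g(x)-g(-x)$ is linear, so $g$ cannot equal $1$ at all of $\pm(1,0)$, $\pm(0,1)$, $(\frac12,\frac12)$ and $(-1,-1)$. The depth-three network $\max(|x_1|,|x_2|,x_1+x_2)$ does.

### 3.2 Analysis of the Value of Depth

A network of norm $\Lambda$ is positively homogeneous and satisfies
$$|f(x)-f(x')|\le|A(x-x')|,\qquad \|A\|_F\le\Lambda, \tag{2}$$
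with $A=W_1\prod_{l\ge2}\|W_l\|_F$. The main theorem uses nothing else. It therefore also covers leaky activations, convolutions and max pooling, and permits spectral norms after the first layer.

**Theorem 3.3 (Shallow majorants).** Let $f:\mathbb R^d\to\mathbb R$ be positively homogeneous and satisfy (2). Let $x_1^*,\dots,x_m^*\in\mathcal C_\alpha$, where $m\ge1$. Put $B=\Lambda/\alpha$ and $\ell=\min\{d,\ln 2m\}$. In each of the following cases there is a function $g\ge f$ on $\mathcal C_\alpha$ with the stated properties.

(a) *Exact contact.* We have $g(x_j^*)=f(x_j^*)$ for all $j$, and
$$\|g\|_{\rm sh}\le C\,m\,\ell^6B .$$

(b) *Contact with slack.* If all $|x_j^*|\le1$ and $0<\varepsilon\le B$, then $g(x_j^*)\le f(x_j^*)+\varepsilon$ for all $j$, and
$$\|g\|_{\rm sh}\le C\sqrt m\,\frac{B^3}{\varepsilon^2}\ln^2\frac{2mB}{\varepsilon}.$$

(c) *Contact on average.* Suppose all $|x_j^*|\le1$. Let $s^2$ be the largest eigenvalue of the empirical covariance of the points $x_j^*/\langle e,x_j^*\rangle$. Then $\|g\|_{\rm sh}\le7B$ and
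$$\frac1m\sum_j\big(g(x_j^*)-f(x_j^*)\big)\le2\Lambda s .$$

The function in (a) does not depend on the normal samples. It has the same universum loss as $f$, and no larger hinge loss on any normal data in the cone. The same conclusion holds for outlier exposure (Hendrycks et al., 2019), since the loss placed on the $m$ auxiliary samples is irrelevant.

Part (c) bears on the choice of universum. A nearly isotropic universum of bounded total variance has $s=O(d^{-1/2})$. When $\Lambda\ll\sqrt d$, it acts like a single contradiction, however large $m$ is.

**Theorem 3.4 (Value of depth).** Fix $\Delta\ge0$.

(a) If $m=0$, then $\Lambda_L=\Lambda_2$ for all $L\ge2$.

(b) If $m\ge1$ and all samples lie in $\mathcal C_\alpha$, then $\Lambda_2\le C\alpha^{-1}m\ell^6\Lambda_L$ for all $L\ge2$.

(c) For every $m\ge3$ there are $2m$ normal samples and $m$ contradictions in $\mathcal C_{1/2}\subset\mathbb R^3$ such that $\Lambda_2\ge m/\sqrt2$, while $\Lambda_L\le8$ for all $L\ge3$.

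For data in a fixed cone, an exponential advantage of depth therefore requires exponentially many contradictions. No number of normal samples can substitute for them.

### 3.3 Analysis of Generalization Error

Let $\mathcal D$ be the distribution of the normal class, and let $\mathcal R(f)=\mathbb E_{\mathcal D}[1-f(x)]_+$ be the hinge risk. It controls the error studied by Dhar and Gonzalez Torres, since $\mathbb P_{\mathcal D}(f(x)<1-\kappa)\le\mathcal R(f)/\kappa$.

**Theorem 3.5 (Value of depth in samples).** Consider problems in which $\mathcal U$ and the support of $\mathcal D$ lie in $\mathcal C_\alpha\cap\{|x|\le1\}$, $m\ge1$, and $\mathcal T\sim\mathcal D^n$. Let $0<\eta<1$.

(a) Suppose a network of any depth and norm $\Lambda$ has $f=1$ on $\mathcal U$ and $f\ge1$ almost surely under $\mathcal D$. Put $B=\Lambda/\alpha$ and fix $0<\Delta\le1$. With probability at least $1-\eta$, every depth-two solution $g$ satisfies
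$$\mathcal R(g)\le C\,\frac{B^3}{\Delta^2}\ln^2\Big(\frac{2mB}{\Delta}\Big)\sqrt{\frac{m\ln(2/\eta)}{n}} .$$

(b) For every $m\ge16$ there is a problem as in (a), with $\alpha=\Delta=\frac12$ and $\Lambda\le C\ln^3m$, for which:

- every depth-two solution has $\mathcal R\ge\frac12$ whenever $n\le cm/\ln^6m$;
- with probability at least $1-\eta$, every depth-three solution has $\mathcal R\le C\ln^3m\,\sqrt{\ln(2/\eta)/n}$;
- every $g\ge f$ with $g\le f+\frac12$ on $\mathcal U$ has $\|g\|_{\rm sh}\ge c\sqrt m$.

The last statement shows that the exponent of $m$ in Theorem 3.3(b) is optimal.

## 4 Existing Approaches and Related Works

**One class and Universum learning.** Dhar and Cherkassky (2019) and Dhar and Gonzalez Torres (2021) bring universum samples to one class problems. Zhang and LeCun (2015) study them as a regularizer for deep classifiers. Collapse of deep detectors is discussed by Ruff et al. (2018) and De Melo Costa et al. (2026). Removing biases is a standard protection against constant solutions. Proposition 2.2 describes a collapse that remains after biases are removed. It is related to the low-rank bias of deep ReLU networks (Timor et al., 2023).

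**Depth separation in norm.** Ongie et al. (2020) and E and Wojtowytsch (2022) exhibit depth-three functions of infinite two-layer norm. Their results show that two-layer networks have very restricted singularities, and Theorem 3.4(c) is a finite version of that obstruction. Parkinson et al. (2024) turn norm separations into sample complexity separations. Theorem 3.5(b) follows their strategy, using the inner product function of Hajnal et al. (1993). Our main contribution is in the opposite direction: an upper bound on all such separations in terms of $m$.

**Interpolation.** Bubeck et al. (2020) approximately memorize $N$ well-dispersed points with total weight $\tilde O(\sqrt N)$. Theorem 3.3(a) differs in two respects.

- **(Geometry)** The points may cluster at any number of scales, and the interpolation is exact.
- **(Constraints)** The interpolant also obeys infinitely many one-sided constraints, which do not enter the bound.

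We know of no earlier bound nearly linear in $m$ with these properties.

**Techniques.** We use random projection as Johnson and Lindenstrauss (1984) did for Lipschitz extension. We also use the Fourier estimate of Barron (1993), the Radon representation of Ongie et al. (2020), and multilevel residual correction in the spirit of Floater and Iske (1996). After projection the dimension is $k\asymp\ln m$, so the usual losses of $2^{O(k)}$ would destroy the exponent. We avoid them by smoothing and truncating on balls whose radii differ by a factor $1+O(1/k)$.

## 5 Conclusions

For bias-free ReLU networks on data in a cone, the contradictions determine how much depth can lower the norm needed to fit a one class problem. With none, the factor is exactly one. With $m$ of them, its largest value is $m$ up to logarithms. Limitations and open questions are in Appendix B.

## References

- Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
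- Bartlett, P., Mendelson, S. (2002). Rademacher and Gaussian complexities. *JMLR*.
- Bubeck, S., Eldan, R., Lee, Y. T., Mikulincer, D. (2020). Network size and weights size for memorization with two-layers neural networks. *NeurIPS*.
- Daniely, A. (2017). Depth separation for neural networks. *COLT*.
- De Melo Costa, J. L., Popineau, F., Rimmel, A., Doan, B.-L. (2026). Mitigating convergence collapse in fixed-target anomaly detectors via kernel-anchored locality regularization. arXiv:2610.02345.
- Dhar, S., Cherkassky, V. (2019). Single class Universum-SVM. arXiv:1909.09862.
- Dhar, S., Gonzalez Torres, B. (2021). DOC³: Deep one class classification using contradictions. arXiv:2105.07636.
- E, W., Wojtowytsch, S. (2022). Representation formulas and pointwise properties for Barron functions. *Calc. Var. PDE*.
- Eldan, R., Shamir, O. (2016). The power of depth for feedforward neural networks. *COLT*.
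- Floater, M., Iske, A. (1996). Multistep scattered data interpolation using compactly supported radial basis functions. *J. Comput. Appl. Math.*
- Hajnal, A., Maass, W., Pudlák, P., Szegedy, M., Turán, G. (1993). Threshold circuits of bounded depth. *JCSS*.
- Hendrycks, D., Mazeika, M., Dietterich, T. (2019). Deep anomaly detection with outlier exposure. *ICLR*.
- Johnson, W., Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*
- Neyshabur, B., Tomioka, R., Srebro, N. (2015). Norm-based capacity control in neural networks. *COLT*.
- Ongie, G., Willett, R., Soudry, D., Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets. *ICLR*.
- Parkinson, S., Ongie, G., Willett, R., Shamir, O., Srebro, N. (2024). Depth separation in norm-bounded infinite-width neural networks. *COLT*.
- Ruff, L., et al. (2018). Deep one-class classification. *ICML*.
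- Schölkopf, B., Platt, J., Shawe-Taylor, J., Smola, A., Williamson, R. (2001). Estimating the support of a high-dimensional distribution. *Neural Computation*.
- Timor, N., Vardi, G., Shamir, O. (2023). Implicit regularization towards rank minimization in ReLU networks. *ALT*.
- Vapnik, V. (2006). *Estimation of Dependences Based on Empirical Data*, 2nd ed. Springer.
- Weston, J., Collobert, R., Sinz, F., Bottou, L., Vapnik, V. (2006). Inference with the Universum. *ICML*.
- Zhang, X., LeCun, Y. (2015). Universum prescription: Regularization using unlabeled data. arXiv:1511.03719.

## A Proofs

### A.1 Proof of Proposition 2.2

*Part 1.* Replace $W_2,\dots,W_L$ by their entrywise absolute values, and mark the new network with bars. By induction over the layers, the activations satisfy $0\le h\le\bar h$, and $f\le\bar f$. The penalty is unchanged. Hence $\bar W$ is also a minimizer, and the hinge terms agree one by one. In particular,
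$$f(x_i)=\bar f(x_i)\quad\text{for } i\in I:=\{i:\bar f(x_i)\le1\}.$$

Suppose some weight beyond the first layer is negative. It lies on an input-output path of nonzero weights, since otherwise deleting it would preserve $f$ and lower the penalty.

The first-layer neuron on this path is positive at some $x_i$ with $i\in I$. If it were not, slightly shrinking its incoming weights in $\bar W$ would lower the penalty without changing any hinge term.

At this $x_i$, all barred activations along the path are positive. The negative weight therefore gives a strict inequality between the unbarred and barred values at the end of its edge. Strictness propagates along the rest of the path. Thus $f(x_i)<\bar f(x_i)$, a contradiction.

*Part 2.* Take absolute values in $W_1$ too. Repeat the argument with the input coordinate of the path in place of the first-layer neuron, shrinking the corresponding column of $\bar W_1$. ∎

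### A.2 Ridge representations

Fix an odd integer $k\ge9$. For $F:\mathbb R^k\to\mathbb R$, define
$$V(F)=\sup_{X\text{ finite}}\ \inf\Big\{\sum_{i\ge1}|a_i|:\ F(z)=a_0+\sum_{i\ge1} a_i[\langle\theta_i,z\rangle-b_i]_+\text{ on }X,\ |\theta_i|=1\Big\}.$$
Both $V$ and $\|\cdot\|_{\rm sh}$ are suprema of finite-dimensional seminorms. They therefore satisfy the triangle inequality for integrals, and are lower semicontinuous under pointwise limits. Also, $V$ is translation invariant and $V(F(\cdot/r))=V(F)/r$. For smooth, compactly supported $\varphi$ and unit $\theta$, the identity $\varphi(t)=\int\varphi''(b)[t-b]_+\,db$ gives
$$V(\varphi(\langle\theta,\cdot\rangle))\le\|\varphi''\|_1. \tag{3}$$

Choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes beyond $1+1/k$, and has $|\psi'|\le Ck$ and $|\psi''|\le Ck^2$. Let $\beta_r$ be the probability density proportional to $\psi(|z|/r)$. Call a closed ball of radius $(1+3/k)r$ an *$r$-cell*.

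Let $v$ be the volume of a ball of radius $r$. An $r$-cell and the support of $\beta_r$ each have volume at most $\exp(3)\,v$. Moreover $\beta_r\le1/v$, and both $\|\nabla^2\beta_r\|_{\rm op}$ and $|\operatorname{tr}\nabla^2\beta_r|$ are at most $Ck^2/(r^2v)$. In particular,
$$\int\|\nabla^2\beta_r\|_{\rm op}\le Ck^2/r^2. \tag{4}$$

Suppose $|a|\le M$, the function $a$ is supported on a union of $N$ $r$-cells, and $F=\beta_r*a$. Then $\|a\|_2\le CM\sqrt{Nv}$. By Cauchy–Schwarz and Plancherel,
$$\int|\hat F|\frac{d\xi}{(2\pi)^k}\le CM\sqrt N,\qquad \int|\xi|^2|\hat F|\frac{d\xi}{(2\pi)^k}\le\frac{Ck^2M\sqrt N}{r^2}. \tag{5}$$
The volume $v$ cancels, so no factor exponential in $k$ appears.

**Lemma A.1.**

1. If $|a|\le M$ and $a$ is supported on one $r$-cell, then $V(\beta_r*a)\le Ck^2M/r$.
2. Let $P_r$ be the convolution of $\beta_r$ with the indicator of the $r$-cell centered at $0$. Then $V\big(\int_\rho^{\rho'}P_r\,dr\big)\le Ck^2$ for all $0<\rho<\rho'$.

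*Proof.* For part 1, take $r=1$ and center the cell at $0$. The smooth function $F=\beta_1*a$ vanishes for $|z|>3$. Since $k-1$ is even, Fourier inversion in polar coordinates gives
$$F(z)=\int_{S^{k-1}}\varphi_\theta(\langle\theta,z\rangle)\,d\theta,\qquad \varphi_\theta(t)=\frac1{2(2\pi)^k}\int_{\mathbb R}\hat F(s\theta)s^{k-1}\exp(ist)\,ds .$$
Now $s\mapsto\hat F(s\theta)$ is the Fourier transform of $t\mapsto\int_{\langle\theta,z\rangle=t}F$. Hence $\varphi_\theta$ is a real multiple of the $(k-1)$st derivative of that function, and is supported in $[-3,3]$. By (5), $\int\|\varphi_\theta''\|_\infty\,d\theta\le Ck^2M$. Apply (3).

For part 2, use this representation for $P_1$, and note that $P_r=P_1(\cdot/r)$. As $P_1$ is radial, $\varphi_\theta$ is even, so $|\varphi_\theta'(s)/s|\le\|\varphi_\theta''\|_\infty$. The profile $\Phi_\theta(t)=\int_\rho^{\rho'}\varphi_\theta(t/r)\,dr$ satisfies
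$$\Phi_\theta''(t)=\frac{\varphi_\theta'(t/\rho)-\varphi_\theta'(t/\rho')}{t}.$$
Therefore $\|\Phi_\theta''\|_1\le2\int|\varphi_\theta'(s)/s|\,ds\le12\|\varphi_\theta''\|_\infty$. Integrate over $\theta$. ∎

Let $Y=\{y\in\mathcal C_\alpha:\langle e,y\rangle=1\}$, so that $|y|\le1/\alpha$ on $Y$. For a linear map $G:\mathbb R^d\to\mathbb R^k$, put
$$F^G(x)=\langle e,x\rangle\,F\big(Gx/\langle e,x\rangle\big),\qquad R=\|G\|_{\rm op}/\alpha .$$

**Lemma A.2.**

1. For any $y_0\in Y$, we have $\|F^G\|_{\rm sh}\le|F(Gy_0)|+4R\,V(F)$.
2. For $F$ as in (5), we have $\|F^G\|_{\rm sh}\le CM\sqrt N\,(1+k^2R^2/r^2)$.

*Proof.* For part 1, represent $F$ on a finite subset of $GY$ containing $Gy_0$. Since $|z|\le R$ there, we may clip each $b_i$ to $[-R,R]$ by adjusting $a_0$. On the corresponding rays,
$$F^G(x)=a_0[\langle e,x\rangle]_++\sum_{i\ge1} a_i[\langle G^\top\theta_i-b_ie,x\rangle]_+ .$$
Each weight vector in the sum has norm at most $2R$. Evaluation at $y_0$ gives $|a_0|\le|F(Gy_0)|+2R\sum_{i\ge1}|a_i|$. The claim follows.

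For part 2, on $|z|\le R$ a wave $\cos(\langle\xi,z\rangle+b)$ agrees with a function having $V\le|\xi|+2R|\xi|^2$. By part 1, it contributes shallow norm at most $C(1+R^2|\xi|^2)$. Use Fourier inversion and (5). ∎

### A.3 Interpolation at all scales

**Lemma A.3.** Let $U\subset\mathbb R^k$ be nonempty with at most $m$ points, and let $f:U\to\mathbb R$ be 1-Lipschitz. Let $D(z)=\operatorname{dist}(z,U)$, and let $\tilde f(z)$ be the value of $f$ at a nearest point of $U$. There are functions $F,H$ on $\mathbb R^k$ with
$$|F-\tilde f|\le Ck^3D,\qquad V(F)\le Ck^4m,$$
$$D/3\le H\le kD,\qquad V(H)\le Ck^3m .$$

*Proof.* All ties are broken by a fixed ordering of $U$.

**Step 1: nets.** Choose $r_0>k\operatorname{diam}U$, and put $r_j=k^{-2j}r_0$ for $j\in\mathbb Z$. Choose nested sets $N_j\subset N_{j+1}\subset U$, with $N_j$ maximal among subsets whose pairwise distances exceed $r_j/k$. Every point of $U$ is within $r_j/k$ of $N_j$. For $j\le0$, the set $N_j$ is a single point $u_1$.

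Call $(u,j)$ *crowded* if $u\in N_j$ and another point of $N_j$ lies within $4r_{j-1}$ of $u$. Points of $N_{j-2}$ are more than $9r_{j-1}$ apart. Hence those that are crowded at level $j$ have distinct neighbors in $N_j\setminus N_{j-2}$. So level $j$ has at most $2(|N_j|-|N_{j-2}|)$ crowded points, and
$$\text{there are at most }4m\text{ crowded pairs in total.} \tag{6}$$

For $u\in U$ and $j\ge0$, define
$$\delta_j(u)=\frac1{r_j}\max\{|u'-u|:u'\in U,\ |u'-u|\le6r_j\},\qquad \gamma_j(u)=\sum_{l=0}^j2^{l-j}\delta_l(u).$$
Then $\delta_j\le6$ and $\gamma_j\le12$. We claim that
$$\sum_{j\ge0}\ \sum_{u\in N_{j+1}}\gamma_j(u)\le Cm. \tag{7}$$

Suppose $u\in N_l$ and $t=\delta_l(u)r_l>0$, attained at $u'$. Let $i\ge l$ be least with $r_i/k<t$. Some point of $N_i$ is at distance less than $t$ from $u'$. That point differs from $u$ and is within $2t$ of it. If $i=l$, then $t\le6r_i$. If $i>l$, then $t\le r_{i-1}/k$. In both cases $(u,i)$ is crowded.

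Charge $\delta_l(u)$ to this pair. Each crowded pair receives at most $6+\sum_{l<i}r_{i-1}/r_l\le8$. By (6), $\sum_{l\ge0}\sum_{u\in N_l}\delta_l(u)\le32m$.

Now expand (7). The terms $\delta_l(u)$ with $u\in N_l$ contribute at most $64m$. Those with $u\notin N_l$ form a double geometric series and contribute at most $24$ for each $u$. This proves (7).

**Step 2: the function $H$.** For $r_j<r\le r_{j-1}$, let $\Omega(r)$ be the union of the $r$-cells centered at $N_j$, and put $p_r=\beta_r*\mathbb 1_{\Omega(r)}$. Then $0\le p_r\le1$. Also $p_r(z)=1$ when $D(z)\le r/k$, and $p_r(z)=0$ when $D(z)>3r$. Hence
$$H=\int_0^\infty(1-p_r)\,dr$$
satisfies $D/3\le H\le kD$.

Partition $\Omega(r)$ by assigning each point to the first cell containing it. By Lemma A.1(1), a crowded pair $(u,j)$ contributes at most $\int_{r_j}^{r_{j-1}}Ck^2\,dr/r\le Ck^3$ to $V(H)$.

If $u\in N_j$ and $(u,j)$ is not crowded, its cell meets no other cell, so its piece of $p_r$ is exactly $P_r(\cdot-u)$. By Lemma A.1(2), a whole run of consecutive uncrowded levels for $u$ contributes at most $Ck^2$. There are at most $5m$ maximal runs, by (6). Applying these bounds to finite ranges of levels and passing to the limit gives $V(H)\le Ck^3m$.

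**Step 3: residuals.** Write $\beta^j=\beta_{r_j}$. Starting from the constant $S_{-1}=f(u_1)$, define for $j\ge0$
$$b_j=\tilde f-S_{j-1},\qquad S_j=S_{j-1}+\beta^j*b_j .$$
Equivalently,
$$S_j=\beta^j*\tilde f+(S_{j-1}-\beta^j*S_{j-1}). \tag{8}$$

Fix $u\in U$. If $|z-u|\le3r_j$, a nearest point to $z$ is within $6r_j$ of $u$. Thus
$$|\tilde f(z)-f(u)|\le\delta_j(u)r_j. \tag{9}$$

Let $h_j$ be the supremum of $\|\nabla^2S_j\|_{\rm op}$ on $|z-u|\le r_j$, with $h_{-1}=0$. For such $z$, the convolutions in (8) involve only points within $3r_j\le r_{j-1}$ of $u$. By (4) and (9),
$$h_j\le Ck^2\delta_j(u)/r_j+2h_{j-1}.$$
Since $2r_j/r_{j-1}\le\frac12$, it follows that $r_jh_j\le Ck^2\gamma_j(u)$.

The density $\beta^j$ is even. By Taylor's formula, the bracket in (8) is therefore at most $r_j^2h_{j-1}=r_jk^{-2}(r_{j-1}h_{j-1})$ in absolute value. Together with (9), this gives
$$|b_{j+1}(z)|\le Cr_j\gamma_j(u)\qquad\text{for }|z-u|\le r_j. \tag{10}$$
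Also $|b_0|\le r_0$ everywhere.

**Step 4: the function $F$.** Let $\Omega_j$ be the union of the $r_j$-cells centered at $N_j$, and set
$$F=f(u_1)+\sum_{j\ge0}\beta^j*(\mathbb 1_{\Omega_j}b_j).$$
By (10), term $j+1$ is uniformly at most $Cr_j$, so the series converges. Partition each $\Omega_j$ among its cells. Lemma A.1(1), (10) and (7) give
$$V(F)\le Ck^2+Ck^2\sum_{j\ge0}\frac{r_j}{r_{j+1}}\sum_{u\in N_{j+1}}\gamma_j(u)\le Ck^4m .$$

Suppose $D(z)\le r_j/k$ with $j\ge0$. For every $i\le j$, the support of $\beta^i(z-\cdot)$ lies in $\Omega_i$. The partial sum through level $j$ is therefore $S_j(z)$. By (10) and the bound on later terms,
$$|F(z)-\tilde f(z)|\le Cr_j .$$

If $D(z)=0$, let $j\to\infty$. If $0<D(z)\le r_0/k$, take the largest admissible $j$, for which $r_j<k^3D(z)$. If $D(z)>r_0/k$, use $|F-\tilde f|\le Cr_0$. In every case $|F-\tilde f|\le Ck^3D$. ∎

### A.4 Proof of Theorem 3.3

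By homogeneity it suffices to work on $Y$, where $|f|\le B$. Put $u_j=x_j^*/\langle e,x_j^*\rangle$ and $U=\{u_j\}$. When $|x_j^*|\le1$, returning from $u_j$ to $x_j^*$ only decreases an additive error.

Let $G=k^{-1/2}ZA$, where $Z$ has $k$ rows of independent standard Gaussian entries. For each fixed $w$,
$$\mathbb E|Gw|^2=|Aw|^2,\qquad \mathbb P\big(|Gw|<\tfrac12|Aw|\big)\le\exp(-0.3k), \tag{11}$$
where the second statement is the Chernoff bound for $\chi_k^2<k/4$. Also $\mathbb E\|G\|_F^2\le\Lambda^2$.

Take an odd $k\ge9$ with $m^2\exp(-0.3k)\le\frac14$. Let $\mathcal E$ be the event that $|G(u-u')|\ge\frac12|A(u-u')|$ for all $u,u'\in U$. Then $\mathbb P(\mathcal E)\ge\frac34$. Write $\mathbb E'$ for expectation conditional on $\mathcal E$.

On $\mathcal E$, the map $Gu\mapsto f(u)$ is well defined and 2-Lipschitz. Let $\tilde f$ be its nearest-neighbor extension, and let $D$ be the distance to $GU$. With ties broken by index, all the constructions below are measurable in $G$.

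*Part (a).* Choose $k=O(\ln2m)$. Apply Lemma A.3 to half of this map, double the resulting $F$, and add a sufficiently large constant multiple of $k^3H$. This gives a function $Q$ with
$$Q(Gu)=f(u)\ \text{ for }u\in U,\qquad Q\ge\tilde f+28D,\qquad V(Q)\le Ck^6m .$$
Put $g=\mathbb E'Q^G$. Then $g=f$ on $U$, and Lemma A.2(1) gives $\|g\|_{\rm sh}\le Ck^6mB$.

Fix $y\in Y$, and let $u\in U$ minimize $t=|A(y-u)|$. A nearest point of $GU$ to $Gy$ is within $2|G(y-u)|$ of $Gu$. Hence
$$\tilde f(Gy)\ge f(u)-4|G(y-u)| .$$
By (11), $\mathbb E'|G(y-u)|\le4t/3$. By (11) and a union bound, $D(Gy)\ge t/2$ with probability at least $\frac34$, and so with conditional probability at least $\frac12$. Therefore
$$g(y)\ge f(u)-\tfrac{16}3t+7t\ge f(u)+t\ge f(y).$$

If $d<\ln2m$, use instead the deterministic map $G=(A^\top A)^{1/2}$, padded with zero rows to an odd $k\ge9$ with $k=O(d)$. It satisfies $|Gw|=|Aw|$, so the same argument applies.

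*Part (b).* Put $r=\varepsilon/13$. Choose $k=O(\ln(2mB/\varepsilon))$ so that $m^2\exp(-0.3k)\le r/(4B)$. Let $\Omega$ be the union of the $r$-cells centered at $GU$, and set
$$Q=8r+B-\beta_r*\big(\mathbb 1_\Omega(B-\tilde f)\big),\qquad g=\mathbb E'Q^G .$$
Lemma A.2(2) gives the stated norm bound. For $u\in U$, the support of $\beta_r(Gu-\cdot)$ lies in $\Omega$, and $|\tilde f-f(u)|\le5r$ on it. Thus $g(u)\le f(u)+13r$.

For $y\in Y$, the number $Q(Gy)-8r$ is an average of $B$ and of values $f(u)$ with $|G(y-u)|\le3r$. It is always at least $-B\ge f(y)-2B$. It is at least $f(y)-6r$ if $|G(y-u)|\ge\frac12|A(y-u)|$ for all $u\in U$. This condition fails with conditional probability at most $r/B$. Hence $g(y)\ge8r+f(y)-6r-2r=f(y)$.

*Part (c).* Let $\bar u=\frac1m\sum_ju_j\in Y$, and put $g(y)=f(\bar u)+|A(y-\bar u)|$. By (2),
$$0\le g(y)-f(y)\le2|A(y-\bar u)| .$$
The mean of $|A(u_j-\bar u)|^2$ is at most $\Lambda^2s^2$, which gives the contact bound. For a standard Gaussian vector $\zeta$, we have $|Aw|=\sqrt{2\pi}\,\mathbb E[\langle A^\top\zeta,w\rangle]_+$. Homogenizing these neurons gives $\|g\|_{\rm sh}\le B+2\sqrt{2\pi}B\le7B$. ∎

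### A.5 Proof of Theorem 3.4

*Part (a).* If $f$ is feasible, so is the network $\bar f$ of A.1. It is a two-layer network of no larger norm. Conversely, a feasible two-layer network stays feasible, with the same norm, after appending layers of width one and weight one.

*Part (b).* Apply Theorem 3.3(a) to a feasible depth-$L$ network. On $\mathcal T\cup\mathcal U$, the majorant agrees with a two-layer network, which is feasible. Take the infimum.

*Part (c).* Write inputs as $(y,t)\in\mathbb R^2\times\mathbb R$, and take $e=(0,0,1)$. Let $p_j=(\cos\frac{2\pi j}m,\sin\frac{2\pi j}m)$ and $u_j=(p_j,1)$. The contradictions are $(1+\Delta)u_j$. The normal samples are
$$x_j=((1-\delta)p_j,1),\qquad x_j'=(p_j,1-\delta).$$
Any three of the $u_j$ are linearly independent. So for sufficiently small $\delta\in(0,\frac14]$, no plane through $0$ meets three of the segments $[x_j,x_j']$.

The sum $S=\sum_i[\langle p_i,p_j\rangle]_+$ does not depend on $j$. It equals $\frac12\sum_i|\langle p_i,p_j\rangle|\ge\frac12\sum_i\langle p_i,p_j\rangle^2=m/4$. Define
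$$f(y,t)=[t]_++\Big[S^{-1}\sum_i[\langle p_i,y\rangle]_+-[t]_+\Big]_+ .$$
This equals $1$ at every $x_j$, $x_j'$ and $u_j$, so it is feasible. Split $S^{-1}$ equally between the first two layers. The squared Frobenius norms are then at most $5$, $6$ and $2$. Hence $\Lambda_L\le\sqrt{60}<8$ for $L\ge3$.

For a two-layer network $g$, put
$$J_j(g)=g(x_j)+g(x_j')-g(x_j+x_j').$$
Since $x_j+x_j'=(2-\delta)u_j$, feasibility implies $J_j(g)\ge\delta$.

For a neuron with unit weight vector $v$, $J_j$ vanishes unless $v^\perp$ meets $[x_j,x_j']$. In that case $|J_j|\le\frac12|x_j-x_j'|=\delta/\sqrt2$. This happens for at most two indices. So a feasible two-layer network of norm $K$ satisfies $m\delta\le\sqrt2\,\delta K$. ∎

### A.6 Proof of Theorem 3.5

We use two standard facts.

- On the unit ball, networks of depth at most three and norm at most $K$ have Rademacher complexity at most $CK/\sqrt n$ (Neyshabur et al., 2015). Consequently, for fixed $K\ge1$, with probability at least $1-\eta$ all such networks with zero training hinge loss satisfy (Bartlett and Mendelson, 2002)
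$$\mathcal R\le CK\sqrt{\ln(2/\eta)/n}. \tag{12}$$
- Lindsey's lemma (see Hajnal et al., 1993): for independent uniform $a,b\in\{0,1\}^p$ and any sets $X,X'$, we have $|\mathbb E(-1)^{\langle a,b\rangle}\mathbb 1_X(a)\mathbb 1_{X'}(b)|\le2^{-p/2}$.

*Part (a).* The assumptions force $B\ge1\ge\Delta$. Theorem 3.3(b) with $\varepsilon=\Delta$ bounds $\Lambda_2$ almost surely by a number that does not depend on $\mathcal T$. Apply (12) with twice that number.

*Part (b).* Let $p=\lceil\log_2m\rceil$. For $y=(a,b)\in\{0,1\}^{2p}$, put
$$\chi(y)=\langle a,b\rangle\bmod2,\qquad \iota(y)=\tfrac12\big(y/\sqrt{2p},\,1\big).$$
Take $e$ to be the last coordinate vector. Let $\mathcal D$ be the law of $\iota(y)/4$, with $y$ uniform on $\{\chi=1\}$. The contradictions will be points $\iota(y)$ with $\chi(y)=0$.

**The deep network.** A first layer computes the constant $1$ and the products $a_ib_i=[a_i+b_i-1]_+$ from $\iota(y)$. A second layer computes $1$ and $[\langle a,b\rangle-j]_+$ for $0\le j<p$. A linear combination with coefficients bounded by $6$ then gives $f(\iota(y))=1+3\chi(y)$.

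The three Frobenius norms are $O(p)$, $O(p^{3/2})$ and $O(p^{1/2})$, so $\Lambda\le Cp^3$. This network meets the assumptions of (a), and (12) gives the claim about depth-three solutions.

**The contradictions.** On $\iota(y)$, a unit neuron has the form $[s(a)+t(b)]_+$ with $|s|,|t|\le1$. Moreover,
$$[s+t]_+=\int_{-1}^1\mathbb 1[\tau<s]\,\mathbb 1[\tau>-t]\,d\tau .$$
By Lindsey's lemma, its correlation with $(-1)^\chi$ is at most $2\cdot2^{-p/2}$ in absolute value. Since $\mathbb E(-1)^\chi=2^{-p}$, its means on the two parity classes differ by at most $6/\sqrt m$.

Sample $m$ points independently from $\iota(\{\chi=0\})$. By symmetrization and the Rademacher bound, some outcome reproduces the mean of every unit neuron to within $C/\sqrt m$. Take that outcome as $\mathcal U$. Every $g$ with $g\le\frac32$ on $\mathcal U$ then satisfies
$$4\,\mathbb E_{\mathcal D}\,g\le\tfrac32+C\|g\|_{\rm sh}/\sqrt m .$$
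Since $\mathcal R(g)\ge1-\mathbb E_{\mathcal D}\,g$, for such $g$ we obtain
$$\|g\|_{\rm sh}\le c\sqrt m\quad\Longrightarrow\quad\mathcal R(g)\ge\tfrac12. \tag{13}$$
A majorant of $f$ has zero risk, so (13) proves the third claim.

**The shallow solution.** Embed the cube in $\mathbb R^k$ with $k=2p+1$. Let $\Omega$ be the union of the $\frac14$-cells centered at the vertices that occur in $\mathcal T$. The function $F=\beta_{1/4}*\mathbb 1_\Omega$ equals $1$ at these vertices and $0$ at all other vertices.

Let $G$ multiply the first $2p$ coordinates by $\sqrt{2p}$ and the last by $0$. Then $(2+6F)^G$ equals $1$ on $\mathcal T\cup\mathcal U$. By Lemma A.2(2), $\Lambda_2\le Cp^3\sqrt n$. If $n\le cm/\ln^6m$ with $c$ small enough, (13) applies to every depth-two solution. ∎

## B Future Research

**Logarithmic factors.** We do not know whether Theorem 3.3(a) holds with a factor $O(m)$ uniformly in the dimension.

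**Missed anomalies.** A majorant accepts everything that the deep network accepts, and possibly more. Our results concern the training objective and the error on the normal class. Comparing detection rates requires an assumption that relates the anomalies to the universum.

**Optimization and normalization.** Proposition 2.2 concerns global minimizers of plain ReLU networks. It does not describe gradient descent, or the batch normalization used in the experiments of Dhar and Gonzalez Torres. Whether a similar collapse occurs there is open.
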